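# A Short Proof of Linear Convergence for Nonconvex Low-Rank Matrix Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Zhang and Gu showed that projected gradient descent on the factors of a low-rank matrix converges linearly, up to statistical error, for general losses with restricted strong convexity and smoothness. We give a short, self-contained proof with the same step size, basin of attraction, rate and error constant. It rests on a matrix analogue of complex multiplication, under which the residual is a difference of squares, and on the three-point identity of convex optimization. It needs no lifting to positive semidefinite matrices, no co-coercivity and no bound on the norm of the gradient. Our hypotheses are weaker than those used in the original proof. That proof uses two conditions in a stronger form than printed, and we show by counterexample that the printed forms do not suffice.

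## 1 Introduction

A common way to estimate a rank-$r$ matrix $X^*$ is to write $X=UV^\top$ and run gradient descent on the factors, with a penalty that keeps them balanced. The main theorem of Wang, Zhang and Gu (2016), henceforth WZG, analyzes this method for a general loss. Starting near the truth, the squared error contracts by a factor $1-\Omega(1/\kappa)$ per step until it reaches the noise level, where $\kappa$ is the condition number of $X^*$. This is Theorem 5.8 of their October 2016 arXiv version, whose numbering we use.

The original proof has six lemmas: local curvature, local smoothness, curvature of the penalty, a combination of co-coercivity with strong convexity, and two results imported from Nesterov (2004) and Tu et al. (2016). Our proof has two lemmas, each proved in a few lines, and imports only textbook facts about singular values and convex projections.

The first idea is visible for $1\times1$ matrices. The loss depends on $uv$ and the penalty on $(u^2-v^2)/2$, which are the imaginary and real parts of $z^2/2$ for $z=u+iv$. The geometry near a solution $w$ is therefore described by
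$$z^2-w^2=(z+w)(z-w),\qquad |zk|=|z|\,|k|.$$
Both formulas have exact matrix analogues. The matrix product is not commutative, but an iterate commutes with the solution closest to it, and this is all we need.

The second idea is to pair the gradient with the error *after* the gradient step rather than before it. The squared step length then appears with a negative sign, so it never has to be estimated.

We also give a short proof of the initialization guarantee, Theorem 5.9 of WZG, so that both of their results for the generic model are covered.

**Notation.** We write $\langle A,B\rangle=\mathrm{Tr}(A^\top B)$, and $\|A\|_F$, $\|A\|_2$, $\sigma_i(A)$ for the Frobenius norm, spectral norm and singular values. The matrix $[U;V]$ is $U$ stacked on $V$. For pairs of matrices, $\langle (A_1,A_2),(B_1,B_2)\rangle=\langle A_1,B_1\rangle+\langle A_2,B_2\rangle$, and $\|\cdot\|_F$ is the associated norm. The Taylor remainder of a differentiable function $f$ is
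$$D_f(Y,X)=f(Y)-f(X)-\langle\nabla f(X),Y-X\rangle .$$

## 2 Related Work

Local analyses of factored gradient descent usually establish a regularity condition in the style of Candès et al. (2015), by matching a lower bound on curvature with an upper bound on the gradient norm. See Tu et al. (2016) and Zheng and Lafferty (2016) for quadratic losses, Park et al. (2016) and Zhu et al. (2017) for general losses, and the survey of Chi et al. (2019). Chen and Wainwright (2015) give a related statistical framework for positive semidefinite matrices. The work closest to ours is WZG and its sequel (Wang et al., 2017). The sequel assumes restricted strong convexity and smoothness up to rank $3r$ and derives from them a projected Lipschitz property of the gradient. We need no such intermediate property.

A second approach bounds the Hessian along suitably aligned directions, as Chen et al. (2019) do for matrix completion. Cui and Xu (2026) treat general losses without a balancing penalty, by adding an auxiliary regularizer that makes the objective locally strongly convex. These arguments use second derivatives, and their initialization requirements tighten as $\kappa$ grows, so they do not give the theorem considered here.

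Several of our ingredients are known. Combining a three-point inequality with a negative squared step is the standard analysis of proximal gradient methods (Beck and Teboulle, 2009; Bubeck, 2015, Section 3.2). The symmetry produced by the optimal rotation is classical (Schönemann, 1966). Forms of the expansion in (A.3) appear throughout this literature, including WZG. The fact that the balancing penalty compensates the cross term between the factors underlies the arguments of Tu et al. (2016), Ge et al. (2017) and Chen et al. (2019). Our product is modeled on the Cayley–Dickson formula. Our contribution is to express that compensation as an exact factorization of the residual, and to apply the three-point inequality directly to the linearized step. The initialization proof adapts the function-value argument of Jain et al. (2010); see also Liu and Barber (2018).

## 3 Low-Rank Matrix Estimation

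### 3.1 General Problem Setup

Let $X^*\in\mathbb R^{d_1\times d_2}$ have rank $r$, with singular values $\sigma_1\ge\dots\ge\sigma_r>0$, and let $\kappa=\sigma_1/\sigma_r$. From a compact singular value decomposition $X^*=\overline U\Sigma\overline V^\top$, define
$$U^*=\overline U\Sigma^{1/2},\qquad V^*=\overline V\Sigma^{1/2},\qquad Z^*=[U^*;V^*].$$
The data determine a differentiable sample loss $\mathcal L_n$, whose expectation $\bar{\mathcal L}_n$ is minimized at $X^*$. The feasible set $\mathcal C=\mathcal C_1\times\mathcal C_2$ for the two factors is closed and convex, and contains $Z^*R$ for every orthogonal $R\in\mathbb R^{r\times r}$. Error is measured by
$$d(Z,Z^*)=\min_{R^\top R=I}\|Z-Z^*R\|_F,\qquad \mathbb B(a)=\{Z: d(Z,Z^*)\le a\}.$$

### 3.2 The Algorithms

For $Z=[U;V]$, let
$$F(Z)=\mathcal L_n(UV^\top)+\tfrac18\|U^\top U-V^\top V\|_F^2 .$$
The gradient descent algorithm of WZG is
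$$Z^{t+1}=\mathcal P_{\mathcal C}\big(Z^t-\eta\nabla F(Z^t)\big),\tag{3.1}$$
where $\mathcal P_{\mathcal C}$ is the Euclidean projection. This is the update analyzed in their proof; their pseudocode misprints the sign of the penalty term. We write $Z^t=[U^t;V^t]$ and $X^t=U^tV^{t\top}$.

Their initialization algorithm is
$$X_0=0,\qquad X_{s+1}=\mathcal P_r\big(X_s-\tau\nabla\mathcal L_n(X_s)\big),\tag{3.2}$$
where $\mathcal P_r$ returns a best approximation of rank at most $r$. Balanced factors of the last iterate form $Z^0$.

## 4 Main Theory

We state the conditions for a differentiable reference loss $f$, with parameters $\mu,L>0$. The principal choice is $f=\bar{\mathcal L}_n$.

**Condition 4.1** (Restricted Strong Convexity). $D_f(X^*,X)\ge\frac\mu2\|X-X^*\|_F^2$ whenever $\mathrm{rank}(X)=r$.

**Condition 4.2** (Restricted Smoothness). $D_f(X+E,X)\le\frac L2\|E\|_F^2$ whenever $\mathrm{rank}(X)=r$ and $\mathrm{rank}(E)\le2r$.

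**Condition 4.3** (Optimality). $f(Y)\ge f(X^*)$ whenever $\mathrm{rank}(Y)\le 3r$.

### 4.1 Results for the Generic Model

**Theorem 4.4** (Gradient Descent). Let $f$ satisfy Conditions 4.1–4.3. Put $\mu'=\min\{\mu,1\}$ and $c_3=2/L+4/\mu$, and suppose that
$$0<c_1\le\min\Big\{\frac1{64L},\frac1{32}\Big\},\qquad 0<c_2\le\min\Big\{\frac14,\sqrt{\frac{2\mu'}{5(4L+1)}}\Big\},\qquad \epsilon^2\le\frac{c_2^2\mu'\sigma_r^2}{10c_3r}.$$
Run (3.1) with $\eta=c_1/\sigma_1$ from any $Z^0\in\mathbb B(c_2\sqrt{\sigma_r})$. Assume that every iterate lying in this ball satisfies
$$\|\nabla\mathcal L_n(X^t)-\nabla f(X^t)\|_2\le\epsilon.\tag{4.1}$$
Then all iterates lie in the ball. With $\rho=1-c_1\mu'/(10\kappa)$, they satisfy, for all $t\ge0$,
$$d^2(Z^{t+1},Z^*)\le\rho\, d^2(Z^t,Z^*)+\eta c_3r\epsilon^2,\tag{4.2}$$
$$d^2(Z^t,Z^*)\le\rho^t d^2(Z^0,Z^*)+\frac{10c_3r}{\mu'\sigma_r}\epsilon^2.\tag{4.3}$$

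Theorem 5.8 of WZG is the case $f=\bar{\mathcal L}_n$, with $(\mu,L)$ equal to the parameters $(\bar\mu,\bar L)$ of the expected loss and $\epsilon$ equal to their noise level $\epsilon(n,\delta)$. When (4.1) holds with probability at least $1-\delta$, so do (4.2) and (4.3). Section 4.2 compares the hypotheses in detail.

**Theorem 4.5** (Initialization). Suppose that $\|\nabla\mathcal L_n(X^*)\|_2\le\epsilon$, and that
$$\tfrac\mu2\|Y-X\|_F^2\le D_{\mathcal L_n}(Y,X)\le\tfrac L2\|Y-X\|_F^2$$
for all $X,Y$ of rank at most $r$, where $1<L/\mu<4/3$. Let $\tau=1/L$ and $\rho_0=2\sqrt{1-\mu/L}$. Then the iterates (3.2) satisfy
$$\|X_s-X^*\|_F\le\rho_0^s\|X^*\|_F+\frac{2\sqrt{3r}\,\epsilon}{L(1-\rho_0)}.$$

Since $\nabla\bar{\mathcal L}_n(X^*)=0$, the first hypothesis is the noise condition of WZG at the single point $X^*$. This gives their Theorem 5.9.

### 4.2 Comparison with the Original Conditions

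Condition 4.1 is a special case of their Condition 5.5. Condition 4.3 follows from their standing assumption that $X^*$ minimizes $\bar{\mathcal L}_n$. The remaining two hypotheses follow from what their proof uses, but differ from what is printed.

**Remark 4.6** (Smoothness). Their Condition 5.6 is printed for pairs of rank-$r$ matrices. Their inequality (D.5), however, applies to $\bar{\mathcal L}_n$ a lemma that assumes convexity and $\bar L$-smoothness on the whole space. Condition 4.2 is weaker than this, and is also implied by the rank-$3r$ condition of Wang et al. (2017).

For quadratic losses, Condition 4.2 is equivalent to the printed condition. Indeed, $D_f(X+E,X)$ then depends only on $E$, and differences of rank-$r$ matrices are dense among matrices of rank at most $2r$. For general losses some strengthening is unavoidable: under the printed conditions alone, the theorem is false (Appendix C.1).

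**Remark 4.7** (Noise). Their Condition 5.7 says that, for each fixed $X$, the bound $\|\nabla\mathcal L_n(X)-\nabla\bar{\mathcal L}_n(X)\|_2\le\epsilon(n,\delta)$ holds with probability at least $1-\delta$. Their proof applies it at the random iterates, which is (4.1). The two readings agree when the gradient noise does not depend on $X$, as in matrix regression and matrix completion. In general, the pointwise reading does not suffice for a data-dependent start such as the output of (3.2) (Appendix C.2).

The pointwise reading does suffice if the parameters are those of the sample loss. Suppose that $\mathcal L_n$ satisfies Conditions 4.1 and 4.2, and that $D_{\mathcal L_n}(Y,X^*)\ge0$ for $\mathrm{rank}(Y)\le3r$, as holds for any convex loss. Take
$$f(X)=\mathcal L_n(X)-\langle\nabla\mathcal L_n(X^*),X\rangle .$$
Then $D_f=D_{\mathcal L_n}$ and $f(Y)-f(X^*)=D_{\mathcal L_n}(Y,X^*)$, so Conditions 4.1–4.3 hold. Moreover, (4.1) reduces to the noise bound at $X^*$ alone. Hence (4.2) and (4.3) hold with probability at least $1-\delta$, simultaneously for all $t$ and all starting points in the ball. WZG assign the same parameters to the sample and expected losses in all three of their applications.

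## 5 Conclusions

Linear convergence of balanced factored gradient descent follows from a difference of squares and a three-point identity. The shorter argument loses nothing in the constants. In fact, (A.5) below allows a step four times as large as in Theorem 4.4, and improves the factor $1/10$ in $\rho$ to $7/40$.

## A Proofs of the Main Theory

For $Z=[U;V]$ and $K=[P;Q]$ in $\mathbb R^{(d_1+d_2)\times r}$, define the bilinear product
$$Z\circ K=\big(PV^\top+UQ^\top,\ \ U^\top P-Q^\top V\big)\in\mathbb R^{d_1\times d_2}\times\mathbb R^{r\times r}.$$
Its first component has rank at most $2r$. Given $Z$, put $X=UV^\top$ and
$$\Delta=(\Delta_1,\Delta_2)=\big(X-X^*,\ \tfrac12(U^\top U-V^\top V)\big),\qquad \Gamma=\big(\nabla\mathcal L_n(X),\ \Delta_2\big).$$
Since $F(Z)=\mathcal L_n(X)+\frac12\|\Delta_2\|_F^2$ and $\Delta_2$ is symmetric, the chain rule reads
$$\langle\nabla F(Z),K\rangle=\langle\Gamma,Z\circ K\rangle.\tag{A.1}$$

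### A.1 Proof of Theorem 4.4

We use two lemmas, proved in Appendix B.

**Lemma A.1** (Product). If $K^\top Z$ is symmetric, then $Z\circ K=K\circ Z$. For all $Z=[U;V]$ and $K$,
$$\min\{\sigma_r(U),\sigma_r(V)\}^2\,\|K\|_F^2\le\|Z\circ K\|_F^2\le\big(\|U\|_2^2+\|V\|_2^2\big)\|K\|_F^2 .$$

**Lemma A.2** (Three-Point Inequality). Let $f$ satisfy Conditions 4.1–4.3 and put $\ell=\max\{L,\frac12\}$. Suppose that $\mathrm{rank}(X)=r$ and $\|\nabla\mathcal L_n(X)-\nabla f(X)\|_2\le\epsilon$. Then every pair $E=(E_1,E_2)$ with $\mathrm{rank}(E_1)\le2r$ satisfies
$$\langle\Gamma,\Delta+E\rangle\ge\frac{\mu'}4\|\Delta\|_F^2-\ell\|E\|_F^2-\frac{c_3}2r\epsilon^2 .$$

*Proof of Theorem 4.4.* Suppose that $Z=Z^t$ lies in $\mathbb B(c_2\sqrt{\sigma_r})$. If $Z^{*\top}Z=A\Lambda B^\top$ is a singular value decomposition, then $W=Z^*AB^\top$ attains $d(Z,Z^*)$, and $W^\top Z=B\Lambda B^\top$ is symmetric. Put
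$$H=Z-W,\qquad h=\|H\|_F\le\tfrac14\sqrt{\sigma_r},\qquad M=\tfrac12(Z+W),\qquad S=-\eta\nabla F(Z).$$
The two blocks of $W$ have singular values in $[\sqrt{\sigma_r},\sqrt{\sigma_1}]$. By Weyl's inequality, those of $M=W+H/2$ are at least $\frac78\sqrt{\sigma_r}$, and those of $Z=W+H$ lie in $[\frac34\sqrt{\sigma_r},\frac54\sqrt{\sigma_1}]$. Thus $X$ has rank $r$, and Lemma A.1 gives
$$\|M\circ H\|_F^2\ge\tfrac34\sigma_rh^2,\qquad\|H\circ H\|_F^2\le h^4,\qquad\|Z\circ S\|_F^2\le4\sigma_1\|S\|_F^2.\tag{A.2}$$
We have $W\circ W=(2X^*,0)$, and $Z$ commutes with $W$ by Lemma A.1. Using $Z=M+H/2$, we obtain
$$\Delta=\tfrac12(Z\circ Z-W\circ W)=M\circ H,\qquad 2\,Z\circ H=2\Delta+H\circ H.\tag{A.3}$$
The projection is nonexpansive and fixes $W$. By (A.1) and (A.3),
$$\begin{aligned}
d^2(Z^{t+1},Z^*)\le\|H+S\|_F^2&=h^2-\|S\|_F^2-2\eta\langle\nabla F(Z),H+S\rangle\\
&=h^2-\|S\|_F^2-\eta\langle\Gamma,\Delta+H\circ H\rangle-\eta\langle\Gamma,\Delta+2\,Z\circ S\rangle .
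\end{aligned}\tag{A.4}$$
Apply Lemma A.2 with $E=H\circ H$ and with $E=2\,Z\circ S$, and then use (A.2):
$$d^2(Z^{t+1},Z^*)\le\big(1-\tfrac38\eta\mu'\sigma_r+\eta\ell h^2\big)h^2-(1-16\ell c_1)\|S\|_F^2+\eta c_3r\epsilon^2.\tag{A.5}$$
The bound on $c_1$ says that $\ell c_1\le1/64$, so the term in $S$ can be dropped. Since $2\ell\le4L+1$, the bound on $c_2$ gives $\ell h^2\le\mu'\sigma_r/5$. As $\frac38-\frac15\ge\frac1{10}$ and $1-\rho=\eta\mu'\sigma_r/10$, this proves (4.2).

The bound on $\epsilon$ says that $\eta c_3r\epsilon^2\le(1-\rho)c_2^2\sigma_r$, so $Z^{t+1}$ also lies in the ball. By induction (4.2) holds for all $t$, and summing the geometric series gives (4.3). $\square$

### A.2 Proof of Theorem 4.5

*Proof.* Let $e_s=\|X_s-X^*\|_F$. Among matrices of rank at most $r$, the iterate $X_{s+1}$ minimizes
$$m(Y)=\mathcal L_n(X_s)+\langle\nabla\mathcal L_n(X_s),Y-X_s\rangle+\tfrac L2\|Y-X_s\|_F^2 .$$
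Since $X_{s+1}-X^*$ has nuclear norm at most $\sqrt{2r}\,e_{s+1}$, the hypotheses give
$$\mathcal L_n(X^*)-\sqrt{2r}\,\epsilon\, e_{s+1}+\tfrac\mu2e_{s+1}^2\le\mathcal L_n(X_{s+1})\le m(X_{s+1})\le m(X^*)\le\mathcal L_n(X^*)+\tfrac{L-\mu}2e_s^2 .$$
With $q=\sqrt{L/\mu-1}$ and $b=2\sqrt{2r}\,\epsilon/\mu$, this reads $e_{s+1}^2\le q^2e_s^2+be_{s+1}$. Hence $e_{s+1}\le qe_s+b$, and
$$e_s\le q^s\|X^*\|_F+\frac{2\sqrt{2r}\,\epsilon}{\mu(1-q)}.$$
It remains to compare constants. Since $q<1/\sqrt3<\sqrt3-1$, we have $\rho_0=2q/\sqrt{1+q^2}\ge\sqrt3\,q\ge q$, and
$$L(1-\rho_0)\le\mu(1+q^2)(1-\sqrt3\,q)\le\mu(1-\sqrt3\,q+q^2)\le\mu(1-q).\qquad\square$$

## B Proofs of Technical Lemmas

### B.1 Proof of Lemma A.1

*Proof.* By definition, $Z\circ K-K\circ Z=(0,\ Z^\top K-K^\top Z)$, which gives the first claim. Next,
$$\langle PV^\top,UQ^\top\rangle=\mathrm{Tr}(P^\top UQ^\top V)=\langle U^\top P,Q^\top V\rangle .$$
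The cross terms of the two components therefore cancel, leaving
$$\|Z\circ K\|_F^2=\|PV^\top\|_F^2+\|UQ^\top\|_F^2+\|U^\top P\|_F^2+\|Q^\top V\|_F^2 .$$
The first two terms give the lower bound. Bounding each term by means of $\|U\|_2$ or $\|V\|_2$ gives the upper bound. $\square$

### B.2 Proof of Lemma A.2

*Proof.* The definition of $D_f$ and Conditions 4.1–4.3 give
$$\begin{aligned}
\langle\nabla f(X),\Delta_1+E_1\rangle&=D_f(X^*,X)-D_f(X+E_1,X)+\big[f(X+E_1)-f(X^*)\big]\\
&\ge\tfrac\mu2\|\Delta_1\|_F^2-\tfrac L2\|E_1\|_F^2 .
\end{aligned}$$
Both $\Delta_1$ and $E_1$ have rank at most $2r$. By duality of the spectral and nuclear norms, and then Young's inequality,
$$\begin{aligned}
\langle\nabla\mathcal L_n(X)-\nabla f(X),\Delta_1+E_1\rangle&\ge-\sqrt{2r}\,\epsilon\big(\|\Delta_1\|_F+\|E_1\|_F\big)\\
&\ge-\tfrac\mu4\|\Delta_1\|_F^2-\tfrac L2\|E_1\|_F^2-\big(\tfrac2\mu+\tfrac1L\big)r\epsilon^2 .
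\end{aligned}$$
Finally, $\langle\Delta_2,\Delta_2+E_2\rangle\ge\frac12\|\Delta_2\|_F^2-\frac12\|E_2\|_F^2$. Adding the three inequalities proves the lemma. $\square$

## C Counterexamples for the Printed Conditions

The proofs above do not depend on this appendix, which only justifies Remarks 4.6 and 4.7. Both examples are unconstrained.

### C.1 Conditions on Rank-$r$ Pairs Do Not Suffice

Let $r=1$, $d_1=d_2=2$ and $X^*=\mathrm{diag}(1,0)$. We construct noiseless losses $\mathcal L_n=\bar{\mathcal L}_n=f$, minimized at $X^*$, that satisfy restricted strong convexity and smoothness on all pairs of rank at most one. The parameters are fixed, yet (3.1) has spurious fixed points arbitrarily close to $Z^*$.

Fix a smooth function $\chi:\mathbb R^{2\times2}\to[0,1]$ that equals $1$ near $0$ and is supported in $\{\|A\|_F\le1/6\}$. Choose $k>0$ so that the Hessian of $A\mapsto\langle G,A\rangle\chi(A)$ has operator norm at most $2k$ everywhere, whenever $\|G\|_F\le3$. Define
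$$g(A)=\|A\|_F^2+k\big[(A_{11}+A_{22})^2+(A_{12}-A_{21})^2\big]=(k+1)\|A\|_F^2+2k\det A .$$
Let $u=(1,s)^\top$ and $X'=uu^\top$. For all small $s>0$, the matrix $G'=\nabla g(X'-X^*)=2(X'-X^*)+2ks^2I$ satisfies $\|G'\|_F\le3s$. For such $s$ and for $\gamma>0$, put
$$p(X)=-\langle G',X-X'\rangle\,\chi\Big(\frac{X-X'}s\Big),\qquad\theta(X)=1-\chi\Big(\frac{X-X^*}s\Big),$$
$$f(X)=g(X-X^*)+p(X)-2k\gamma\,\theta(X)\sin\Big(\frac{\det X}\gamma\Big).$$
Then $|p|\le s^2/2$ and $|D_p(Y,X)|\le k\|Y-X\|_F^2$.

*The restricted conditions.* Let $\det X=\det Y=0$ and $A=Y-X$. Expanding $\det(X+A)$ gives $\langle\nabla\det(X),A\rangle=-\det A$, so
$$D_f(Y,X)=(k+1)\|A\|_F^2+2k\big(1-\theta(X)\big)\det A+D_p(Y,X).$$
Since $2|\det A|\le\|A\|_F^2$, this is at most $(3k+1)\|A\|_F^2$. If $\theta(X)=1$, it is at least $\|A\|_F^2$. If $\theta(X)<1$, then $X$ is at distance at least $(\sqrt2-\frac13)s>s$ from the support of $p$. In that case $D_p(Y,X)=p(Y)\ge-\frac12\|A\|_F^2$, and so $D_f(Y,X)\ge\frac12\|A\|_F^2$. Thus Conditions 5.3–5.7 of WZG hold with $\mu=1$, $L=6k+2$ and $\epsilon=0$, independently of $s$ and $\gamma$.

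*The minimizer.* The same support argument shows that $g(Y-X^*)+p(Y)\ge\frac12\|Y-X^*\|_F^2$ for every matrix $Y$. The last term of $f$ is at most $2k\gamma$ in absolute value, and vanishes on a neighborhood of $X^*$ that does not depend on $\gamma$. For small $\gamma$, therefore, $X^*$ is the unique global minimizer of $f$.

*The fixed point.* We have
$$\nabla f(X')=G'-G'-2k\begin{bmatrix}s^2&-s\\-s&1\end{bmatrix},$$
which is symmetric and annihilates $u$. Hence $Z^0=[u;u]$ is a fixed point of (3.1), at distance $\sqrt2\,s$ from $Z^*$. For $\sqrt2\,s\le c_2$, this contradicts (4.2).

### C.2 A Pointwise Noise Bound Does Not Suffice with the Parameters of the Expected Loss

Let $d_1=d_2=r=1$ and $X^*=1$. For $j=1,2,3$, put $a_j=1000^{-j}$ and
$$b_j(x)=0.99\max\{0.99\,a_j-|x-1-a_j|,\ 0\}.$$
These functions have disjoint supports. Let $J$ be uniform on $\{1,2,3\}$, let $\xi$ be an independent uniform sign, and define
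$$\mathcal L_n(x)=\tfrac12(x-1)^2+\xi\int_1^xb_J(y)\,dy .$$
This loss is $0.01$-strongly convex and $1.99$-smooth. Its expectation is $\frac12(x-1)^2$, so $\bar\mu=\bar L=1$. At each fixed $x$, the two derivatives agree with probability at least $2/3$. The pointwise condition therefore holds with $\delta=1/3$ and $\epsilon(n,\delta)=0$.

Start at $U^0=V^0=u=\sqrt{1+a_J}$, which lies in $\mathbb B(1/4)$. If $\xi=-1$, then $\mathcal L_n'(u^2)=0.0199\,(u^2-1)$. One step multiplies $u-1$ by
$$1-0.0199\,\eta\,u(u+1)\ge1-0.04\,\eta .$$
The squared distance is thus multiplied by at least $1-0.08\,\eta$, which exceeds $\rho=1-\eta/10$. So (4.2), with parameters $(\bar\mu,\bar L)$, fails with probability at least $1/2>\delta$.
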